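\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\xa}{x^\alpha}
\newcommand{\wa}{w^\alpha}
\newcommand{\kh}{\hat\kappa_g}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Anderson acceleration with unbounded depth\\
for randomly perturbed noncontractive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convergence theory is given for Anderson acceleration with full history and no
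safeguard, applied to nonlinear, noncontractive operators on $\R^n$ whose
derivative contains a Gaussian matrix of size $\rho$. Suppose the unperturbed
derivative is Lipschitz, has decaying singular values, and gives a nondegenerate
Jacobian for the residual. Let $0<\rho<r<1$, let $n$ be large, and let the initial
error be at most a small multiple of $\rho^2$. Then, except with exponentially
small probability, the undamped method reduces the residual like $r^k$ for a
number of steps proportional to $n$. The radius of convergence depends on neither
the depth nor the dimension. Nothing is assumed about the optimization gains, the
coefficients, or the angles in the least-squares problem. The result extends to
general bounded derivatives and damping factors $\beta$, under conditions that
place $1-1/\beta$ inside the bulk of the spectrum and $1$ outside it.
Three negative results delimit the theory. For $\rho>1$, no derivative-free method
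has such a guarantee. For $\rho=0$, it fails even for contractions. For
$\beta<1/2$, an arbitrarily weak nonlinearity can make the iterates return to the
initial guess in the limit of large dimension.

\medskip\noindent
Keywords: Anderson acceleration, noncontractive operators, smoothed analysis
\end{abstract}

\section{Introduction}

Anderson acceleration (AA) solves $g(x)=x$ by combining earlier iterates, with
weights that minimize the norm of the corresponding combination of residuals
\cite{anderson65}. It is a multisecant method \cite{FaSa09}, and on linear problems
it reproduces GMRES if the whole history is kept and GMRES does not stagnate
\cite{WaNi11}. Much of its practical value lies in problems where the fixed-point
iteration diverges. Pollock and Rebholz \cite{PR21} computed steady
three-dimensional Navier--Stokes flows past the first Hopf bifurcation in this way.
In their test, depths up to $50$ failed, and the fastest choice of depth was to
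discard nothing.

The available theory does not cover that regime. Toth and Kelley \cite{ToKe15}
proved local convergence for contractions, assuming bounded coefficients.
The one-step bounds of \cite{EPRX20,PR21,Xue22} express the progress of a step
through the gain of the optimization problem. Those of \cite{PR21,Xue22} apply to
noncontractive operators, but give convergence only if the gains turn out to be
small. The bound of \cite{PR21} also assumes that the columns of the least-squares
matrix stay at a positive angle from one another, and its constants grow
exponentially with the depth. Independence of the columns can be enforced by
restarting, shortening or filtering the history \cite{CDLS21,PR23}. Later work gives
improved rates for finite windows, with a cap on the coefficients in the nonlinear
case \cite{GLZ23,LZ26}, global results for classes of contractions \cite{QLD26},
and a globalized method for nonexpansive operators \cite{BL26}. None of these
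results shows that the unmodified method converges on nonlinear problems whose
residual has an indefinite Jacobian.

This paper proves such a result for unbounded depth. A guarantee for every operator
is impossible, even among contractions (Proposition~\ref{prop:noperturb}). The
analysis is therefore a smoothed one, in the sense of \cite{ST04}. A term $\rho G$
is added to the derivative of the operator, where $G$ is an $n\times n$ Gaussian
matrix of norm about $2$, and the algorithm is left unchanged.

The first main result, Theorem~\ref{thm:compact}, concerns discretizations of
operators with compact, Lipschitz derivative and nondegenerate Jacobian. An example
is the Picard operator near a nonsingular steady flow, at any Reynolds number. For
$0<\rho<r<1$ and large $n$, undamped AA converges at rate $r$ from a distance of
order $\rho^2$. The estimate holds for $cn$ steps with probability at least
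$1-e^{-cn}$. Throughout these steps the angle condition of \cite{PR21} holds with a
constant independent of the depth. The second main result,
Theorem~\ref{thm:general}, replaces compactness by two spectral conditions and
allows damping. It covers problems in which half of the unperturbed eigenvalues
exceed one. Both theorems are local, assume exact arithmetic, and apply to a finite
window only until the window begins to slide.

The proof starts from the fact that AA is GMRES for a multisecant matrix, a
viewpoint used for the alternating Anderson--Picard method in \cite{FLS24}. The
difficulty is to keep this matrix close to the derivative as old secant equations
accumulate. The key observation is that the steps of AA are the images of
\emph{orthogonal} vectors under a M\"obius function of the multisecant matrix. Its
pole is at $1$ and its zero is at $1-1/\beta$, where $\beta$ is the damping factor.
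It follows that the steps are uniformly independent if GMRES converges for the
shift $1$ and is uniformly obstructed for the shift $1-1/\beta$. This remains true
arbitrarily close to stagnation, which is what allows indefinite problems. The
Gaussian term supplies the obstruction.

Section~\ref{sec:prelim} states the algorithm and the random model, and
Section~\ref{sec:expansion} derives the expansion of the steps.
Section~\ref{sec:depth} proves a deterministic convergence theorem.
Section~\ref{sec:random} deduces the main results and gives practical guidance,
including a deterministic substitute for the random term.
Section~\ref{sec:examples} treats the Navier--Stokes equations and proves the
negative results. An appendix contains a polynomial estimate.

\section{Problem setting and preliminaries}\label{sec:prelim}

Let $X$ be a real Hilbert space, and consider an operator $g:X\to X$ with the
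following property.

\begin{assumption}\label{a:g}
The operator $g$ is continuously differentiable, and
$\nr{g'(x)-g'(y)}\le\kh\nr{x-y}$ for all $x,y\in X$.
\end{assumption}

\begin{alg}[Anderson iteration with unbounded depth]\label{alg:aa}
Choose $x_0$ with $g(x_0)\ne x_0$, and $0<\beta\le1$. For $k=0,1,2,\ldots$:
\begin{itemize}
\item[a.] Set $w_k=g(x_k)-x_k$. Halt if $w_0,\ldots,w_k$ are affinely dependent.
\item[b.] Find the coefficients $\alpha^k_j$ with $\sum_{j=0}^k\alpha^k_j=1$ that
minimize the norm of $\wa_k=\sum_{j=0}^k\alpha^k_jw_j$.
\item[c.] Set $\xa_k=\sum_{j=0}^k\alpha^k_jx_j$ and $x_{k+1}=\xa_k+\beta\wa_k$.
\end{itemize}
\end{alg}

The algorithm halts exactly when the coefficients cease to be unique. Compared with
\cite{PR21}, the residual index is shifted by one and the first step is damped like
the others. Define
\[
e_k=x_k-x_{k-1},\qquad S_k=\spa\{e_1,\ldots,e_k\},\qquad
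\nr{\wa_k}=\theta_k\nr{w_k},\qquad z_\beta=1-\frac1\beta,
\]
with $S_0=\{0\}$. The number $\theta_k$ is the optimization gain. Singular values
are written $s_1\ge s_2\ge\cdots$. Let $\hat F_k$ have the columns $w_j-w_{j-1}$,
$1\le j\le k$, each scaled to unit length. Then $s_{\min}(\hat F_k)$ is a lower
bound for the sine of the angle between any column and the span of the others, and
hence for the constant $c_s$ of \cite{PR21}.

The main results concern the following model.

\begin{assumption}\label{a:random}
Let $X=\R^n$, $\rho>0$ and
\begin{equation}\label{eqn:model}
g(x)=g_0(x)+\rho\,G(x-a),
\end{equation}
where $G$ has independent $N(0,1/n)$ entries. The operator $g_0$ and the points
$x_0,a$ are deterministic, $g_0$ satisfies Assumption~\ref{a:g}, and
$g_0(x_0)\ne x_0$. Either $a=x_0$, or $a$ is a fixed point of $g_0$.
\end{assumption}

The choice $a=x_0$ preserves the initial residual, and the other choice preserves
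the solution. In both cases $g$ satisfies Assumption~\ref{a:g} with the same
constant as $g_0$. For a non-Euclidean inner product, $G$ is defined in any
orthonormal basis. Set
\[
M=g_0'(x_0),\qquad b=x_0-a,\qquad h=\kh\big(\nr{g_0(x_0)-x_0}+\nr b\big).
\]

\section{Expansion of the steps}\label{sec:expansion}

A bounded linear operator $T$ on $X$ is called a \emph{secant operator at stage
$k$} if
\[
Te_j=g(x_j)-g(x_{j-1}),\qquad 1\le j\le k.
\]
Parts 1 and 2 of the next lemma are the equivalence with GMRES from \cite{WaNi11},
applied to $T$. Part 3 is the expansion used in the rest of the paper.

\begin{lemma}\label{lem:expansion}
Suppose Algorithm~\ref{alg:aa} has produced $x_0,\ldots,x_k$, with
$e_1,\ldots,e_k$ linearly independent. Let $T$ be a secant operator at stage $k$
with $T-I$ invertible. Then the algorithm does not halt at step $k$, and the
following hold.
\begin{enumerate}
\item For $j\le k$, $\nr{\wa_j}$ is the minimum of $\nr{p(T)w_0}$ over real
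polynomials $p$ of degree at most $j$ with $p(1)=1$.
\item For $1\le j\le k$, $w_j=\beta(T-z_\beta I)\wa_{j-1}$.
\item For $1\le j\le k$, let $y_j=\xa_j-\xa_{j-1}\in S_j$ and $d_j=(T-I)y_j$. The
vectors $d_j=\wa_j-\wa_{j-1}$ are mutually orthogonal,
$\nr{d_j}\le\|\wa_{j-1}\|$, and
\begin{equation}\label{eqn:steps}
e_1=\beta w_0,\qquad e_{j+1}=y_j+\beta d_j=\beta(T-z_\beta I)y_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Summing the secant equations and then averaging gives, for $j\le k$,
\begin{equation}\label{eqn:affine}
w_j=w_0+(T-I)(x_j-x_0),\qquad \wa_j=w_0+(T-I)(\xa_j-x_0).
\end{equation}
So $w_0,\ldots,w_j$ are affinely independent, with affine hull $w_0+(T-I)S_j$. By
\eqref{eqn:affine}, the update formula and induction,
$S_j\subseteq\spa\{w_0,\ldots,T^{j-1}w_0\}$. Equality holds because $\dim S_j=j$,
and this proves part 1. Part 2 follows from \eqref{eqn:affine}, since
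$x_j-\xa_{j-1}=\beta\wa_{j-1}$ and $I+\beta(T-I)=\beta(T-z_\beta I)$.

The vector $\wa_j$ is the projection of $w_0$ onto the orthogonal complement of
$(T-I)S_j$. These complements are nested, so the differences $\wa_j-\wa_{j-1}$ are
orthogonal and have norm at most $\|\wa_{j-1}\|$. They equal $d_j$ by
\eqref{eqn:affine}. Subtracting consecutive updates gives \eqref{eqn:steps}.
\end{proof}

\section{Acceleration for unbounded depth}\label{sec:depth}

This section is deterministic. The derivative is needed only on a subspace $Z$ that
contains the steps, and it may be changed elsewhere.

\begin{assumption}\label{a:key}
There are a subspace $Z\subseteq X$, a bounded operator $H$ that agrees with
$g'(x_0)$ on $Z$, and constants $\Lambda\ge2$, $0<\eta\le1$ and $0<r<1$ with the
following properties.
\begin{enumerate}
\item Every operator $T$ with $\nr{T-H}\le\eta$ satisfies $\nr T\le\Lambda-1$ and
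$\nr{(T-I)^{-1}}\le\Lambda$. For every such $T$ and every $j\ge0$, there is a real
polynomial $p$ of degree at most $j$ with $p(1)=1$ and $\nr{p(T)}\le\Lambda r^j$.
\item For all $v\in Z$ and $\lambda\in\R$,
\begin{equation}\label{eqn:key}
\nr{(H-z_\beta I)v+\lambda w_0}\ge2\eta\nr v .
\end{equation}
\end{enumerate}
\end{assumption}

The first property says that GMRES converges on the linearized problem and on all
nearby problems. It requires neither contractivity nor definiteness. The second says
that $H-z_\beta I$ is bounded below on $Z$, and that its image stays at a positive
angle from $w_0$. Together they make the steps independent, including the step
$e_{k+1}$ that the secant operator at stage $k$ has not yet seen.

\begin{lemma}\label{lem:riesz}
Let Assumption~\ref{a:key} and the hypotheses of Lemma~\ref{lem:expansion} hold,
with $\nr{T-H}\le\eta$ and $S_k\subseteq Z$. Then
\begin{equation}\label{eqn:stepsize}
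\nr{e_j}\le2\Lambda^2r^{j-2}\nr{w_0},\qquad 1\le j\le k+1,
\end{equation}
and for all real $\xi_1,\ldots,\xi_{k+1}$,
\begin{equation}\label{eqn:riesz}
\Big(\sum_{j=1}^{k+1}\xi_j^2\nr{e_j}^2\Big)^{1/2}
\le D\,\Big\|\sum_{j=1}^{k+1}\xi_je_j\Big\|,\qquad D=\frac{4\Lambda^2}{\beta\eta}.
\end{equation}
\end{lemma}

\begin{proof}
For $1\le j\le k$, \eqref{eqn:steps} and $\nr{y_j}\le\Lambda\nr{d_j}$ give
$\nr{e_{j+1}}\le2\Lambda\nr{d_j}$. Also
$\nr{d_j}\le\|\wa_{j-1}\|\le\Lambda r^{j-1}\nr{w_0}$. Together with
$\nr{e_1}\le\nr{w_0}$, this proves \eqref{eqn:stepsize}.

Let $v=\sum_j\xi_je_j$ and $y=\sum_{j\ge2}\xi_jy_{j-1}\in S_k$. By
\eqref{eqn:steps},
\[
v=\beta\big((T-z_\beta I)y+\xi_1w_0\big),
\]
so \eqref{eqn:key} and $\nr{T-H}\le\eta$ give $\nr v\ge\beta\eta\nr y$. By the
orthogonality of the $d_j$,
\[
\Big(\sum_{j\ge2}\xi_j^2\nr{e_j}^2\Big)^{1/2}
\le2\Lambda\Big(\sum_{j\ge2}\xi_j^2\nr{d_{j-1}}^2\Big)^{1/2}
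=2\Lambda\nr{(T-I)y}\le2\Lambda^2\nr y .
\]
Finally, $\nr{\xi_1e_1}\le\nr v+\nr{(1-\beta)y+\beta Ty}\le\nr v+\Lambda\nr y$. The
left side of \eqref{eqn:riesz} is thus at most $\nr v+3\Lambda^2\nr y\le D\nr v$.
\end{proof}

Lemma~\ref{lem:riesz} is now used to keep the secant operators close to $H$ at
every depth.

\begin{theorem}\label{thm:core}
Let Assumptions~\ref{a:g} and~\ref{a:key} hold, and suppose
\begin{equation}\label{eqn:small}
\varepsilon\coloneqq\frac{16\Lambda^4\,\kh\nr{w_0}}{\beta\eta\,r(1-r)^2}\le\eta .
\end{equation}
Suppose Algorithm~\ref{alg:aa} has produced $x_0,\ldots,x_N$, $N\ge1$, and that
$e_1,\ldots,e_N$ are nonzero and lie in $Z$. Then for $1\le k\le N$,
\begin{gather}
\nr{w_k}\le\Lambda^2r^{k-1}\nr{w_0},\qquad
\nr{e_k}\le2\Lambda^2r^{k-2}\nr{w_0},\qquad
s_{\min}(\hat F_k)\ge\frac{\beta\eta}{4\Lambda^4},\label{eqn:core}\\
\nr{w_k}\le\theta_{k-1}\big(1-\beta+\beta\nr{g'(x_0)}+\beta\varepsilon\big)
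\nr{w_{k-1}}.\label{eqn:onestep}
\end{gather}
Moreover the algorithm does not halt at step $N$, and $e_{N+1}\ne0$ if
$\nr{\wa_N}<\|\wa_{N-1}\|$.
\end{theorem}

\begin{remark}
The steps may be arbitrarily short, so the constants do not deteriorate near
stagnation. Bound \eqref{eqn:onestep} is the counterpart of the one-step bound of
\cite{PR21}. Here the whole nonlinear contribution is the term $\beta\varepsilon$.
It is independent of the depth, and it is multiplied by the gain.
\end{remark}

\begin{proof}
It is shown by induction on $k\le N$ that $e_1,\ldots,e_k$ are independent and that
there is a secant operator $T$ at stage $k$ with $\nr{T-H}\le\varepsilon$. For $k=0$
take $T=H$.

Assume the claim for some $k<N$. Since the steps are nonzero, \eqref{eqn:riesz}
shows that $e_1,\ldots,e_{k+1}$ are independent. Define a linear operator $E$ by
\[
Ee_j=g(x_j)-g(x_{j-1})-g'(x_0)e_j\quad(1\le j\le k+1),\qquad
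E=0\ \text{ on }S_{k+1}^\perp .
\]
As $S_{k+1}\subseteq Z$, the operator $H+E$ is a secant operator at stage $k+1$. For
$v=\sum_j\xi_je_j$,
\begin{equation}\label{eqn:E}
Ev=\big(g'(x_{k+1})-g'(x_0)\big)v
+\sum_{j=1}^{k+1}\xi_j\int_0^1\big(g'(x_{j-1}+te_j)-g'(x_{k+1})\big)e_j\,dt .
\end{equation}
Let $R=2\Lambda^2\nr{w_0}/(r(1-r))$. By \eqref{eqn:stepsize}, the segment from
$x_{j-1}$ to $x_j$ lies within distance $Rr^{j-1}$ of $x_{k+1}$. Applying this and
\eqref{eqn:riesz} to \eqref{eqn:E} yields
\[
\nr{Ev}\le\kh R\Big(\nr v+\sum_{j=1}^{k+1}r^{j-1}\nr{\xi_je_j}\Big)
\le\frac{2\kh RD}{1-r}\nr v=\varepsilon\nr v ,
\]
which completes the induction.

Now let $T$ be the operator obtained at stage $N$. Lemma~\ref{lem:expansion} shows
that the algorithm does not halt, and its parts 1 and 2 give the first bound in
\eqref{eqn:core}. The second bound is \eqref{eqn:stepsize}. Since
$w_j-w_{j-1}=(T-I)e_j$, and both $T-I$ and its inverse have norm at most $\Lambda$,
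\eqref{eqn:riesz} gives $s_{\min}(\hat F_k)\ge1/(\Lambda^2D)$. Bound
\eqref{eqn:onestep} follows from part 2 of Lemma~\ref{lem:expansion}, because
$\wa_{k-1}\in S_k\subseteq Z$. Finally, if $\nr{\wa_N}<\|\wa_{N-1}\|$ then
$y_N\ne0$, and $\nr{e_{N+1}}\ge\beta\eta\nr{y_N}$ by \eqref{eqn:steps} and
\eqref{eqn:key}.
\end{proof}

\section{Acceleration for randomly perturbed operators}\label{sec:random}

In finite dimensions \eqref{eqn:key} cannot hold with $Z=X$. It can hold on the
subspace that an algorithm explores, because the algorithm learns about $G$ one
vector at a time.

Call $Z=\spa\{q_1,\ldots,q_N\}$ a \emph{sampled subspace} if the $q_j$ are
orthonormal and each $q_j$ is a measurable function of $Gq_1,\ldots,Gq_{j-1}$ and of
randomness independent of $G$. Suppose a method evaluates \eqref{eqn:model} at $N$
adaptively chosen points $x$. Orthonormalizing the vectors $x-a$, and adding further
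vectors if they are dependent, gives a sampled subspace of dimension $N$ that
contains them all. With $P$ the orthogonal projector onto $Z$, set
\[
H=M+\rho\,GP .
\]
This operator agrees with $g'(x_0)$ on $Z$. For an $n\times n$ matrix $W$, let
$\tau(W)=\nr W_F/\sqrt n$.

The first lemma combines two standard tools, Gaussian conditioning as in
\cite{Bolt14} and the net argument of \cite[Chapter 4]{Vers18}.

\begin{lemma}\label{lem:sample}
Let $Z$ be a sampled subspace of dimension $N$. Conditionally on the past, $Gq_j$ has
law $N(0,I/n)$. For every $\zeta>0$ there is $c=c(\zeta)>0$ such that, if $N\le cn$
and $W$ is a fixed complex $n\times n$ matrix, then with probability at least
$1-2e^{-cn}$,
\begin{equation}\label{eqn:sample}
\big|\nr{WGv}-\tau(W)\nr v\big|\le\zeta\nr W\nr v
\qquad\text{for all }v\in Z+iZ .
\end{equation}
\end{lemma}

\begin{proof}
The restrictions of a Gaussian matrix to orthogonal subspaces are independent
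Gaussian matrices. By induction, given $q_1,\ldots,q_{j-1}$ and their images, the
restriction of $G$ to their orthogonal complement keeps its original law. This proves
the first statement. Consequently $\Gamma=(Gq_1\ \cdots\ Gq_N)$ has independent
$N(0,1/n)$ entries.

Assume $\nr W=1$ and $\zeta\le1$. For a fixed unit vector $\xi\in\C^N$, the quantity
$\nr{W\Gamma\xi}^2$ is a nonnegative quadratic form in standard Gaussian variables.
It has mean $\tau(W)^2$ and at most $2n$ nonzero eigenvalues, each at most $1/n$. By
Bernstein's inequality, it differs from its mean by more than $\zeta^2/2$ with
probability at most $2e^{-c_0\zeta^4n}$, where $c_0$ is an absolute constant. The unit
sphere of $\C^N$ has a $1/4$-net with at most $9^{2N}$ points. The norm of a Hermitian
matrix is at most twice the largest modulus of its form on such a net. A union bound
therefore gives $\nr{\Gamma^\top W^*W\Gamma-\tau(W)^2I}\le\zeta^2$, which implies
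\eqref{eqn:sample}.
\end{proof}

\begin{lemma}\label{lem:nobreak}
Under Assumption~\ref{a:random}, almost surely Algorithm~\ref{alg:aa} produces
$x_0,\ldots,x_{n-1}$, and all these steps are nonzero.
\end{lemma}

\begin{proof}
Let $Z_k=\spa\{x_0-a,\ldots,x_k-a\}$. It is shown by induction on $k\le n-2$ that,
almost surely,
\[
w_k\notin Z_k,\qquad \alpha^k_k\ne0,\qquad Z_{k+1}=Z_k\oplus\spa\{w_k\}.
\]
The third property follows from the first two, the update formula and the earlier
cases. It implies $x_{k+1}\ne x_k$.

For $k=0$, $\alpha_0^0=1$. If $b=0$ then $Z_0=\{0\}$ and $w_0\ne0$. If $b\ne0$ then
$w_0$ has a density.

For $k\ge1$, the inductive hypothesis gives $x_k-a\notin Z_{k-1}$. By
Lemma~\ref{lem:sample}, $w_k$ has a density conditionally on the past. The residuals
$w_0,\ldots,w_{k-1}$ are linearly independent, so $\wa_{k-1}\ne0$. Hence, almost
surely, $w_k\notin Z_k$ and $(\wa_{k-1},w_k-w_{k-1})\ne0$. The first fact shows that
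the algorithm does not halt. The second shows that $\wa_{k-1}$ is no longer optimal,
so that $\alpha^k_k\ne0$.
\end{proof}

The position of a point $z$ relative to the spectrum of $M+\rho G$ is measured by
\begin{equation}\label{eqn:Theta}
\Theta_\delta(z)=\frac1n\sum_{j=1}^n\frac{\rho^2}{s_j(M-zI)^2+\delta^2\rho^2}.
\end{equation}
Under suitable conditions the eigenvalues of $M+\rho G$ fill the region
$\{\Theta_0\ge1\}$ as $n\to\infty$, apart from outliers \cite{BoCa16}. This explains
the word ``bulk'', but it is not used in the proofs. The next lemma shows that
\eqref{eqn:key} holds at points inside the bulk.

\begin{lemma}\label{lem:inside}
Let $0<\delta<1$, and let $z$ be real with $\Theta_\delta(z)\ge1+\delta$. There is
$c=c(\delta)>0$ such that, if $n\ge1/c$ and $Z$ is a sampled subspace of dimension at
most $cn$, each of the following holds with probability at least $1-4e^{-cn}$.
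\begin{enumerate}
\item For a fixed vector $w$, and all $v\in Z$ and $\lambda\in\R$,
\[
\nr{(H-zI)v+\lambda w}\ge\tfrac14\delta^2\rho\nr v .
\]
\item If Assumption~\ref{a:random} holds, $b\in Z$ and $\kh\nr b\le1$, then for all
$v\in Z$ and $\lambda\in\R$,
\[
\nr{(H-zI)v+\lambda w_0}\ge c_1\rho\nr v .
\]
Here $c_1>0$ depends only on $\delta$ and on upper bounds for $\nr M$, $|z|$ and
$\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_0=\rho\big((M-zI)(M-zI)^\top+\delta^2\rho^2I\big)^{-1/2}$. Let $W=\Pi W_0$,
where $\Pi$ projects onto the orthogonal complement of $W_0w$. Then
\[
Ww=0,\qquad \nr W\le\frac1\delta,\qquad \nr{W(M-zI)}\le\rho,\qquad
\tau(W)^2\ge1+\delta-\frac1{n\delta^2}.
\]
Since $\sqrt{1+\delta}\ge1+2\delta/5$, Lemma~\ref{lem:sample} with
$\zeta=\delta^2/20$ gives $\nr{WGv}\ge(1+\delta/4)\nr v$ on $Z$, for large $n$.
Therefore
\[
\frac1\delta\nr{(H-zI)v+\lambda w}\ge\rho\nr{WGv}-\nr{W(M-zI)v}
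\ge\frac{\delta\rho}4\nr v .
\]
This proves part 1, and also part 2 when $b=0$.

Suppose $b\ne0$, so that $g_0(a)=a$. Apply part 1 with the deterministic vector
$w=g_0(x_0)-x_0-(M-zI)b$. By Taylor's theorem,
$\nr{w-(z-1)b}\le\kh\nr b^2/2\le\nr b/2$. Part 2 is only needed, and is only
asserted, for $z=z_\beta$ when $b\neq0$; then $|z-1|=1/\beta\ge1$, so
$\nr w\ge\nr b/2$. Since $b\in Z$,
\[
(H-zI)v+\lambda w_0=(H-zI)(v+\lambda b)+\lambda w .
\]
Let $Y$ be the norm of this vector. Then $\nr{v+\lambda b}\le4Y/(\delta^2\rho)$, and
\[
\nr{\lambda b}\le2\nr{\lambda w}\le2Y+2\nr{H-zI}\nr{v+\lambda b}.
\]
Lemma~\ref{lem:sample} gives $\nr{GP}\le2$. Adding the two estimates proves part 2.
\end{proof}

To be explicit, the restriction made in this proof is part of the statement: for
$b\ne0$, part 2 of Lemma~\ref{lem:inside} requires $z\le0$. This holds for every
$z_\beta$, and so in all uses below.

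\subsection{Compact derivatives}

Fix a nonincreasing sequence $\bar s_j\to0$. The bounds $s_j(M)\le\bar s_j$ express
compactness uniformly in the dimension. They allow $M$ to have large eigenvalues on
either side of $1$. The following technical lemma is of a type familiar from
\cite{Nev93}, and is proved in the appendix.

\begin{lemma}\label{lem:poly}
Let $T$ be the sum of an operator of rank at most $m$ and an operator of norm at most
$s<r<1$. Suppose that $T$ and $(I-T)^{-1}$ have norm at most $L$. Then for each $j$
there is a real polynomial $p$ of degree at most $j$ with $p(1)=1$ and
$\nr{p(T)}\le Cr^j$, where $C=C(m,s,r,L)$.
\end{lemma}

\begin{theorem}\label{thm:compact}
Let $\sigma>0$ and $0<\rho_0<r<1$. There are constants $c,C>0$, depending only on
$(\bar s_j)$, $\sigma$, $\rho_0$ and $r$, with the following property. Let
Assumption~\ref{a:random} hold with $\rho\le\rho_0$, and suppose
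\[
s_j(M)\le\bar s_j\ \text{ for all }j,\qquad s_n(M-I)\ge\sigma,\qquad h\le c\rho^2 .
\]
Suppose also that $n\ge C$ and $\bar s_{\lceil n/2\rceil}\le\rho/2$. Then, with
probability at least $1-e^{-cn}$, Algorithm~\ref{alg:aa} with $\beta=1$ satisfies
\begin{equation}\label{eqn:main}
\nr{w_k}\le Cr^k\nr{w_0},\qquad \nr{x_k-x_0}\le C\nr{w_0},\qquad
s_{\min}(\hat F_k)\ge c\rho
\end{equation}
for all $1\le k\le cn$. If $a$ is a fixed point of $g_0$, then also
$\nr{x_k-a}\le Cr^k\nr{w_0}$.
\end{theorem}

\begin{proof}
Let $N=\lfloor cn\rfloor$. By Lemma~\ref{lem:nobreak}, almost surely
$x_0,\ldots,x_N$ exist and the steps are nonzero. The steps and $b$ lie in the sampled
subspace $Z$ generated by these $N+1$ points. It remains to verify
Assumption~\ref{a:key}.

Let $\gamma=(r-\rho_0)/4$, and choose $m$ with $\bar s_{m+1}\le\gamma$. From
$(I-M)^{-1}=I+(I-M)^{-1}M$ it follows that
\[
\tau\big((I-M)^{-1}\big)\le1+\tau(M)/\sigma\le1+\gamma\qquad\text{for }n\ge C .
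\]
By Lemma~\ref{lem:sample}, outside an event of exponentially small probability,
\[
\nr{GP}\le1+\gamma,\qquad \nr{(I-M)^{-1}GP}\le1+2\gamma .
\]
Since $I-H=(I-M)\big(I-\rho(I-M)^{-1}GP\big)$ and $\rho(1+2\gamma)\le r$, this gives
$\nr{(I-H)^{-1}}\le1/(\sigma(1-r))$.

Let $\eta_0=\min\{\gamma,\sigma(1-r)/2\}$, and suppose $\nr{T-H}\le\eta_0$. Then
$\nr{(I-T)^{-1}}\le2/(\sigma(1-r))$ and $\nr T\le\bar s_1+2$. Truncating the singular
value decomposition of $M$ writes $T$ as a matrix of rank at most $m$ plus a matrix of
norm at most $\rho_0+3\gamma<r$. By Lemma~\ref{lem:poly}, the first part of
Assumption~\ref{a:key} holds for every $\eta\le\eta_0$, with $\Lambda$ independent of
$n$ and $\rho$.

For the second part, $z_\beta=0$. At least half of the singular values of $M$ are at
most $\rho/2$, so
\[
\Theta_{1/4}(0)\ge\frac12\cdot\frac1{1/4+1/16}=\frac85>1+\frac14 .
\]
Lemma~\ref{lem:inside} gives \eqref{eqn:key} with $\eta=\rho\min\{c_1/2,\eta_0\}$.

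Finally, $\kh\nr{w_0}\le2h\le2c\rho^2$, so \eqref{eqn:small} holds if $c$ is small.
Theorem~\ref{thm:core} now gives \eqref{eqn:main}. Only a fixed number of exceptional
events were removed, so the probability bound follows after adjusting $c$ and $C$.

If $g_0(a)=a$, then $g(a)=a$ and $x_k-a\in Z$. Assumption~\ref{a:g} gives
\[
\nr{w_k-(H-I)(x_k-a)}\le\kh\max\{\nr b,\nr{x_k-x_0}\}\nr{x_k-a}.
\]
For small $c$ this implies $\nr{x_k-a}\le2\Lambda\nr{w_k}$.
\end{proof}

\subsection{General derivatives}

Compactness served only to place $0$ inside the bulk and $1$ outside it. The next
theorem assumes this directly.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{a:random} hold with $\nr M\le\kappa_g$. Let $\sigma>0$ and
$\delta,r\in(0,1)$, and let $p$ be a real polynomial of degree $d\ge1$ with $p(1)=1$.
Suppose that
\begin{enumerate}
\item[(A)] every $z\in\C$ with $|p(z)|\ge r^d$ satisfies $s_n(M-zI)\ge\sigma$ and
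$\Theta_0(z)\le1-\delta$;
\item[(B)] $\Theta_\delta(z_\beta)\ge1+\delta$.
\end{enumerate}
There are $c,C>0$, depending only on $\kappa_g,\sigma,\delta,\rho,\beta,p$ and $r$,
such that if $n\ge C$ and $h\le c$, then the conclusions of Theorem~\ref{thm:compact}
hold for Algorithm~\ref{alg:aa} with damping factor $\beta$.
\end{theorem}

\begin{remark}
Let $M$ be symmetric, with half of its eigenvalues equal to $0$ and half equal to $3$.
No damping makes the unperturbed fixed-point iteration locally convergent. Take
$\rho=1/2$, $\beta=1$, $p(z)=z(3-z)/2$ and $r^2=0.9$. If $|p(z)|\ge0.9$, then the
distances from $z$ to $0$ and $3$ both exceed $1/2$, and one of them is at least
$3/2$. Thus $\Theta_0(z)\le5/9$. Also $\Theta_{1/4}(0)\ge8$, so (A) and (B) hold with
$\sigma=1/2$ and $\delta=1/4$.
\end{remark}

\begin{proof}
The second part of Assumption~\ref{a:key} follows from (B) and
Lemma~\ref{lem:inside}. In view of the previous proof, only the first part needs to be
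checked.

Let $\Omega=\{z:|p(z)|\ge r^d\}$, which contains $1$, and let $R_z=(M-zI)^{-1}$. By
(A), $\nr{R_z}\le1/\sigma$ and $\rho\,\tau(R_z)\le1-\delta/2$ on $\Omega$. Outside an
event of exponentially small probability, $\nr{GP}\le2$ and
\begin{equation}\label{eqn:resolvent}
\rho\nr{R_zGP}\le1-\delta/4\qquad\text{for all }z\in\Omega .
\end{equation}
For $|z|\ge\kappa_g+4\rho$ this follows from $\nr{GP}\le2$. In the rest of $\Omega$,
choose a net of spacing $\delta\sigma^2/(16\rho)$, whose size is independent of $n$.
At its points, Lemma~\ref{lem:sample} with $\zeta=\delta\sigma/(8\rho)$ bounds the
left side of \eqref{eqn:resolvent} by $1-3\delta/8$. By the resolvent identity,
passing to the nearest point of the net changes that quantity by at most $\delta/8$.
This proves \eqref{eqn:resolvent}.

It follows that $\nr{(H-zI)^{-1}}\le4/(\delta\sigma)$ on $\Omega$. If
$\nr{T-H}\le\delta\sigma/8$, then $\nr{(T-zI)^{-1}}\le8/(\delta\sigma)$ on $\Omega$,
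and
\[
p(T)^j=\frac1{2\pi i}\oint_{|p(z)|=r^d}p(z)^j(zI-T)^{-1}\,dz
\]
has norm at most $Cr^{dj}$. The polynomials $p^{\lfloor j/d\rfloor}$ therefore satisfy
the first part of Assumption~\ref{a:key}.
\end{proof}

\subsection{Practical guidance based on the theory}

\subsubsection{Depth and safeguarding}

During its first $m$ steps, AA with depth $m$ coincides with Algorithm~\ref{alg:aa}.
In the setting of Theorem~\ref{thm:compact}, the residual is therefore reduced by a
factor $\mathrm{tol}$ whenever $m\ge\log(C/\mathrm{tol})/\log(1/r)$, provided this
number is less than $cn-1$. The depth needed does not grow under mesh refinement. The
angle safeguard of \cite{PR21} removes no column during these steps if its threshold
is below $c\rho$.

\subsubsection{Damping}

In the linear case, the averages $\wa_k$ do not depend on $\beta$. In the nonlinear
case, condition (B) asks that $\beta$ be chosen so that $1-1/\beta$ lies in the bulk
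of the spectrum. For compact derivatives this suggests $\beta=1$.
Proposition~\ref{prop:damping} shows that other choices can lose the rate, or lose
convergence.

\subsubsection{A deterministic substitute for the perturbation}

Condition \eqref{eqn:key} can also be obtained without perturbing $g$, by adding a
term to the least-squares problem. Take $\beta=1$ and $t_0=\nr{w_0}^2$. For $k\ge1$,
let $\alpha^k$ solve
\begin{equation}\label{eqn:reg}
t_k=\min_{\sum\alpha_j=1}\ \Big\|\sum_{j=0}^k\alpha_jw_j\Big\|^2
+\rho^2\sum_{i,j=1}^k\alpha_i\alpha_j\,t_{\max\{i,j\}-1},
\end{equation}
and halt only if the minimizer is not unique. This is a regularization in the spirit
of \cite{SAB16}, with weights given by the earlier optimal values. It requires no
additional vectors or evaluations.

\begin{corollary}
Let $g$ satisfy Assumption~\ref{a:g} on a real Hilbert space, with
$s_j(g'(x_0))\le\bar s_j$ and $\nr{(I-g'(x_0))^{-1}}\le1/\sigma$. Let
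$0<\rho\le\rho_0<r<1$. There are $c,C>0$, depending only on $(\bar s_j),\sigma,\rho_0$
and $r$, such that if $\kh\nr{w_0}\le c\rho^2$, then the iteration based on
\eqref{eqn:reg} satisfies $\nr{w_k}\le Cr^k\nr{w_0}$ for every $k$ with
$t_0>t_1>\cdots>t_{k-1}$.
\end{corollary}

\begin{proof}
On $\ell^2(X)$ define
\[
\tilde g(x,v_1,v_2,\ldots)=\big(g(x),\rho(x-x_0),\rho v_1,\rho v_2,\ldots\big),
\]
and apply Algorithm~\ref{alg:aa} to $\tilde g$, starting from $(x_0,0,\ldots)$. All
components of $\tilde g$ but the first are affine. Hence $\tilde w_0=(w_0,0)$ and
$\tilde w_j=(w_j,\rho\,\tilde w^\alpha_{j-1})$ for $j\ge1$. The nested projections
satisfy $(\tilde w^\alpha_i,\tilde w^\alpha_j)=\|\tilde w^\alpha_{\max\{i,j\}}\|^2$. By
induction, the least-squares problem for $\tilde g$ is \eqref{eqn:reg}, and
$t_k=\|\tilde w^\alpha_k\|^2$.

The derivative of $\tilde g$ at the starting point is $H=\tilde M+\rho S$. Here
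$\tilde M$ applies $g'(x_0)$ to the first component, and $S$ is the forward shift. Since
$\tilde MS=0$, one has $I-H=(I-\tilde M)(I-\rho S)$. Lemma~\ref{lem:poly} then gives
the first part of Assumption~\ref{a:key}, as before. Discarding the first component
shows that $\nr{Hv+\lambda\tilde w_0}\ge\rho\nr v$ for all $v$. Theorem~\ref{thm:core}
applies with $Z=\ell^2(X)$, and its last assertion shows inductively that the steps
are nonzero.
\end{proof}

\section{Examples and limits of the theory}\label{sec:examples}

\subsection{Steady Navier--Stokes equations}

Let $X$ be an $n$-dimensional space of divergence-free fields in $H^1_0$ of a bounded
domain in two or three dimensions, with norm $\nr u=\nr{\nabla u}_{L^2}$. The Picard
operator $g_0$ is defined by
\[
\nu(\nabla g_0(u),\nabla v)+(u\cdot\nabla g_0(u),v)=\langle f,v\rangle
\qquad\text{for all }v\in X .
\]
Skew-symmetry gives $\nr{g_0(u)}\le\nu^{-1}\nr f_{H^{-1}}$. The derivative
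$y=g_0'(u)\phi$ solves
\[
\nu(\nabla y,\nabla v)+(u\cdot\nabla y,v)=-(\phi\cdot\nabla g_0(u),v).
\]
Testing with $y$ gives $\nr{g_0'(u)\phi}\le C\nu^{-2}\nr f_{H^{-1}}\nr\phi_{L^3}$,
where $C$ depends only on the domain. Differentiating once more gives
Assumption~\ref{a:g} with $\kh\le C\nu^{-3}\nr f_{H^{-1}}$.

The embedding of $H^1_0$ in $L^3$ is compact. So for every $\epsilon>0$, the bound
$\nr\phi_{L^3}\le\epsilon\nr\phi$ holds on a subspace of finite codimension. By the
min-max principle, $s_j(g_0'(u))\le\bar s_j$ for a sequence $\bar s_j\to0$ that does
not depend on $X$ or $u$.

Theorem~\ref{thm:compact} therefore applies to the perturbed Picard operator near any
nonsingular discrete solution, once $n$ is large enough. No small-data condition is
needed. The constants depend on the discretization only through $\sigma$.

\subsection{Large perturbations}

If the point $1$ lies inside the bulk, then the obstruction that helped AA at
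$z_\beta$ stops every derivative-free method.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{a:random} hold with $a=x_0$ and $\nr M\le\kappa_g$, and suppose
$\Theta_\delta(1)\ge1+\delta$ for some $0<\delta<1$. There is
$c=c(\kappa_g,\rho,\delta)>0$ such that the following holds for $n\ge1/c$. Consider any
method, possibly randomized, that knows $g_0$ and evaluates $g$ at no more than $cn$
points. With probability at least $1-e^{-cn}$, each of these points $x$ with
$\kh\nr{x-x_0}\le\delta^2\rho/4$ satisfies $\nr{g(x)-x}\ge c\nr{w_0}$.
\end{proposition}

\begin{proof}
Let $v=x-x_0\in Z$ and $Y=\nr{(H-I)v+w_0}$. Part 1 of Lemma~\ref{lem:inside} gives
$Y\ge\delta^2\rho\nr v/4$. Hence $\nr{g(x)-x}\ge Y-\kh\nr v^2/2\ge Y/2$. On the event
$\nr{GP}\le2$, also $\nr{w_0}\le Y+(\kappa_g+1+2\rho)\nr v\le CY$.
\end{proof}

Suppose $s_j(M)\le\bar s_j$. For each $\epsilon>0$, all but a bounded number of the
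singular values of $M-I$ are at most $1+\epsilon$. If $\rho>1$, then
$\Theta_\delta(1)\ge1+\delta$ for small $\delta$ and large $n$. So the range $\rho<1$
in Theorem~\ref{thm:compact} cannot be extended past $1$ by any derivative-free
method.

\subsection{No perturbation}

Some hypothesis such as \eqref{eqn:key} is needed, even when the linear iteration
never stagnates.

\begin{proposition}\label{prop:noperturb}
Let $M$ be injective and self-adjoint on an infinite-dimensional Hilbert space, with
$\nr M<1$. Suppose the vectors $M^j\bar x$, $j\ge0$, are linearly independent. For
every $\epsilon>0$ and every integer $K$, there are a point $x_0$ with
$\nr{x_0-\bar x}\le\epsilon$ and a smooth contraction $g$ with
\[
g(0)=0,\qquad g'(x_0)=M,\qquad \kh\le\epsilon,
\]
for which Algorithm~\ref{alg:aa} with $\beta=1$ does one of two things. Either it
halts without reaching the fixed point, or $\nr{x_k}\ge\nr{\bar x}/2$ for some $k>K$.
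\end{proposition}

\begin{proof}
Let $\bar x_k$ be the iterates for the linear map $x\mapsto Mx$, started at $\bar x$.
Since $I-M$ is positive definite, GMRES converges without stagnation. By \cite{WaNi11},
the $\bar x_k$ are affinely independent and tend to $0$. Thus
$r_0=\frac14\inf_{k\ge1}\nr{\bar x_k-\bar x}$ satisfies $0<r_0\le\nr{\bar x}/4$.

Let $\mathcal A_k$ be the affine hull of $M\bar x,\ldots,M^k\bar x$. It does not
contain $0$. The closure of $\bigcup_k\mathcal A_k$ does contain $0$, so it is a
linear subspace. It contains $\bar x$ by the spectral theorem, as $M$ is injective.
Choose $x_0$ in some $\mathcal A_m$, close to $\bar x$, and set
\[
g(x)=Mx+\chi(x)\,M(\bar x-x_0).
\]
Here $\chi$ is a smooth radial cutoff of fixed shape, equal to $1$ near $x_0$ and
supported in the ball $B(x_0,r_0)$. If $x_0$ is close enough to $\bar x$, then $g$ has
the stated properties, and by continuity $x_1,\ldots,x_K$ lie outside that ball.

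If a later iterate enters the ball, the second alternative holds. Otherwise
$g(x_0)=M\bar x$ and $g(x_j)=Mx_j$ for $j\ge1$. Then $x_k\in\mathcal A_k$, so no
iterate is $0$. The residuals $w_0,\ldots,w_m$ lie in the $m$-dimensional space
$\mathcal A_{m+1}-\mathcal A_{m+1}$. If the algorithm has not halted by step $m$, their
affine hull is this whole space, and $\wa_m=0$. If it does not halt at step $m+1$,
uniqueness of the coefficients gives $x_{m+2}=x_{m+1}$, and it halts at step $m+2$.
\end{proof}

\subsection{Damping outside the bulk}

For $M=0$ and $\rho<1$, condition (A) holds with $p(z)=z$ and any $r\in(\rho,1)$.
Condition (B) holds for some $\delta$ exactly when $|z_\beta|<\rho$. The last result
shows that this threshold is sharp for the rate $\rho$.

\begin{proposition}\label{prop:damping}
Let $0<\rho<1$, and suppose $|z_\beta|>\rho$ and $\beta\ne1/2$. There are operators
$g_0$ on $\R^n$, with $x_0=a=0$, $M=0$, $\nr{w_0}=1$ and an arbitrarily small $\kh$
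independent of $n$, for which the following holds. For each $k$, the norms $\nr{x_k}$
and $\nr{w_k}$ converge in probability as $n\to\infty$ to numbers $\bar x_k$ and
$\bar w_k$, and
\begin{enumerate}
\item if $\rho<|z_\beta|<1$, then $\bar w_k^{1/k}\to|z_\beta|$ as $k\to\infty$;
\item if $\beta<1/2$, then $\bar x_k\to0$ and $\bar w_k\to1$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $z=z_\beta<0$. Fix a unit vector $e$, and let $g_0(x)=(1+\epsilon\chi(x))e$.
Here $\chi$ is a smooth radial cutoff, equal to $1$ at $x_1=\beta e$ and supported in
$B(\beta e,r_0)$. The radius $r_0<\beta$ is chosen below, independently of the small
number $\epsilon>0$. Thus $\kh=O(\epsilon)$.

\emph{The limiting iteration.} Iterates and residuals have the form $p(\rho G)e$ for
polynomials $p$. The algorithm depends on $G$ only through the inner products
$(G^ie,G^je)$. These converge in probability to $\delta_{ij}$, by
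Lemma~\ref{lem:sample} applied to the Arnoldi basis of $G$ and $e$. So it suffices to
run the algorithm on polynomials in a variable $\mu$, with orthogonal monomials of norm
$\|\mu^i\|=\rho^i$. If that iteration never halts, its first $k$ steps depend
continuously on the inner products, and convergence in probability follows.

Write $u_k=\wa_k$ and $\varphi_k=1+\epsilon\chi(x_k)$. Then
$w_k=(\mu-1)x_k+\varphi_k$, and consequently
\begin{equation}\label{eqn:polyiter}
x_{k+1}=\frac{u_k-u_k(1)}{\mu-1}+\beta u_k,\qquad
w_{k+1}=\beta(\mu-z)u_k+\varphi_{k+1}-u_k(1).
\end{equation}

\emph{An exact solution.} Assume for now that $\varphi_k=1$ for $k\ge2$. Define a
linear functional by $\ell(\mu^i)=\ell_i$, where
\[
\ell_0=1,\qquad \ell_1=1-\frac\epsilon\beta,\qquad
\ell_i=1+\omega z^{i-2}\quad(i\ge2),\qquad
\omega=\frac\epsilon\beta\Big(\frac{\rho^2}{\ell_1}-z\Big)>0 .
\]
Excluding countably many $\epsilon$, all $\ell_i$ are nonzero. The claim is that $w_k$
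has degree $k$ and that $\ell(w_k)=1$. This is true for $k=0$. If it holds up to $k$,
the affine hull of $w_0,\ldots,w_k$ consists of the polynomials of degree at most $k$
on which $\ell=1$. Hence
\begin{equation}\label{eqn:uk}
u_k=t_k\sum_{i\le k}\ell_i\rho^{-2i}\mu^i,\qquad
t_k=\nr{u_k}^2=\Big(\sum_{i\le k}\ell_i^2\rho^{-2i}\Big)^{-1}.
\end{equation}
By \eqref{eqn:polyiter}, $w_{k+1}$ has degree $k+1$, and
\[
\ell(w_{k+1})=\varphi_{k+1}
+t_k\sum_{i\le k}\ell_i\rho^{-2i}\big[\beta(\ell_{i+1}-z\ell_i)-1\big].
\]
The bracket equals $-\epsilon$ for $i=0$, equals $\epsilon\rho^2/\ell_1$ for $i=1$, and
vanishes for $i\ge2$. Since $\varphi_1=1+\epsilon$, it follows that $\ell(w_{k+1})=1$
for every $k\ge0$. This proves the claim.

\emph{The choice of $r_0$.} It must be checked that these iterates $x_{k+1}$, $k\ge1$,
stay away from the constant polynomial $\beta$. Let $\xi_0,\xi_1$ be the first two
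coefficients of $x_{k+1}$. By \eqref{eqn:polyiter} and \eqref{eqn:uk},
\[
\xi_0-\xi_1=t_k\big(\beta+(1-\beta)\ell_1\rho^{-2}\big).
\]
The sequence $t_k$ decreases, and it tends to $0$ when $\epsilon=0$. So there is $k_0$
such that $|\xi_0-\xi_1|\le\beta/2$ for all $k\ge k_0$ and all small $\epsilon$. For
these $k$, $\nr{x_{k+1}-\beta}\ge\rho\beta/4$. For $1\le k<k_0$, the coefficient $\xi_1$
is positive at $\epsilon=0$ and continuous in $\epsilon$. Hence one radius $r_0$ gives
$\varphi_k=1$ for all $k\ge2$ and all small $\epsilon$.

\emph{Asymptotics.} If $\rho<|z|<1$, then $t_k\sim(1-\rho^2)\rho^{2k}$, and
\[
1-u_k(1)=t_k\sum_{i\le k}\ell_i(\ell_i-1)\rho^{-2i}
\sim\frac{(1-\rho^2)\,\omega}{1-\rho^2/z}\,z^{k-2}.
\]
This term dominates in \eqref{eqn:polyiter}, which proves part 1.

If $\beta<1/2$, then $|z|>1$ and $t_k=O\big((\rho/|z|)^{2k}\big)$. By \eqref{eqn:uk},
the moduli of the coefficients of $u_k$ have sum $O(|z|^{-k})$. By
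\eqref{eqn:polyiter}, $x_k\to0$ and $w_k\to1$, which proves part 2.
\end{proof}

In the second case the gains $\theta_k$ of the limiting iteration tend to zero, while
its iterates return to the initial guess. At unbounded depth, small gains alone are
therefore not evidence of convergence.

\section{Conclusion}

Anderson acceleration with its full history and no safeguard has been shown to converge
locally on noncontractive problems with a Lipschitz derivative containing a Gaussian
term. The result holds with high probability for a number of steps proportional to the
dimension. It requires that $1$ be separated from the spectrum as in condition (A), and
that $1-1/\beta$ lie in the bulk. For the undamped method on a nondegenerate problem
with compact derivative, any perturbation size $0<\rho<1$ suffices in large dimension.
The linear independence assumed in the one-step theory then follows from the structure
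of the iteration, and the higher-order terms do not accumulate with the depth.

Three questions are left open: whether the order $\rho^2$ of the radius is optimal,
whether a comparable theorem holds for a sliding window on indefinite problems, and
what happens from distant initial iterates.

\begin{thebibliography}{99}
\small
\bibitem{anderson65} D.~G. Anderson. Iterative procedures for nonlinear integral
equations. \emph{J. ACM}, 12:547--560, 1965.

\bibitem{BL26} W.~Bian and Z.~Li. A nonmonotone globalization framework for Anderson
acceleration for contractive and nonexpansive fixed point problems. arXiv:2609.28950,
2026.

\bibitem{Bolt14} E.~Bolthausen. An iterative construction of solutions of the TAP
equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.},
325:333--366, 2014.

\bibitem{BoCa16} C.~Bordenave and M.~Capitaine. Outlier eigenvalues for deformed i.i.d.
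random matrices. \emph{Comm. Pure Appl. Math.}, 69:2131--2194, 2016.

\bibitem{CDLS21} M.~Chupin, M.-S. Dupuy, G.~Legendre, and \'E.~S\'er\'e. Convergence
analysis of adaptive DIIS algorithms with application to electronic ground state
calculations. \emph{ESAIM: M2AN}, 55:2785--2825, 2021.

\bibitem{EPRX20} C.~Evans, S.~Pollock, L.~G. Rebholz, and M.~Xiao. A proof that
Anderson acceleration improves the convergence rate in linearly converging fixed-point
methods (but not in those converging quadratically). \emph{SIAM J. Numer. Anal.},
58:788--810, 2020.

\bibitem{FaSa09} H.~Fang and Y.~Saad. Two classes of multisecant methods for nonlinear
acceleration. \emph{Numer. Linear Algebra Appl.}, 16:197--221, 2009.

\bibitem{FLS24} X.~Feng, M.~P. Laiu, and T.~Strohmer. Convergence analysis of the
alternating Anderson--Picard method for nonlinear fixed-point problems. Preprint, 2024.

\bibitem{GLZ23} C.~Garner, G.~Lerman, and T.~Zhang. Improved convergence factor of
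windowed Anderson acceleration for symmetric fixed-point iterations. arXiv:2311.02490,
2023.

\bibitem{LZ26} G.~Lerman and T.~Zhang. When windowed Anderson acceleration converges
faster. arXiv:2610.30073, 2026.

\bibitem{Nev93} O.~Nevanlinna. \emph{Convergence of Iterations for Linear Equations}.
Birkh\"auser, 1993.

\bibitem{PR21} S.~Pollock and L.~G. Rebholz. Anderson acceleration for contractive and
noncontractive operators. \emph{IMA J. Numer. Anal.}, 41:2841--2872, 2021.

\bibitem{PR23} S.~Pollock and L.~G. Rebholz. Filtering for Anderson acceleration.
arXiv:2211.12953, 2022.

\bibitem{QLD26} T.~Quartz, J.~Liu, and H.~De~Sterck. On the global convergence of
Anderson acceleration. arXiv:2612.02735, 2026.

\bibitem{SAB16} D.~Scieur, A.~d'Aspremont, and F.~Bach. Regularized nonlinear
acceleration. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{ST04} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the
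simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51:385--463, 2004.

\bibitem{ToKe15} A.~Toth and C.~T. Kelley. Convergence analysis for Anderson
acceleration. \emph{SIAM J. Numer. Anal.}, 53:805--819, 2015.

\bibitem{Vers18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.

\bibitem{WaNi11} H.~F. Walker and P.~Ni. Anderson acceleration for fixed-point
iterations. \emph{SIAM J. Numer. Anal.}, 49:1715--1735, 2011.

\bibitem{Xue22} F.~Xue. One-step convergence of inexact Anderson acceleration for
contractive and non-contractive mappings. \emph{Electron. Trans. Numer. Anal.},
55:285--309, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Throughout, $C$ denotes constants that depend only on $m,s,r,L$. Write $T=B+UV$, where
$\nr B\le s$, the map $U:\R^{m'}\to X$ is an isometry with $m'\le m$, and
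$\nr V\le L+1$. For complex $z$ with $|z|>s$, define
\[
R(z)=(zI-B)^{-1},\qquad Q(z)=I-VR(z)U,\qquad \Delta(z)=\det Q(z).
\]
For large $|z|$, the Woodbury formula gives
\begin{equation}\label{eqn:woodbury}
\Delta(z)(zI-T)^{-1}=\Delta(z)R(z)+R(z)\,U\adj\big(Q(z)\big)VR(z).
\end{equation}
Both $\Delta$ and the right side of \eqref{eqn:woodbury} are analytic for $|z|>s$,
including at infinity, and are bounded by $C$ on $|z|=r$. Also
$Q(1)^{-1}=I+V(I-T)^{-1}U$, so $|\Delta(1)|\ge1/C$.

Expand $\Delta(z)=\sum_{i\ge0}a_iz^{-i}$. The coefficients are real, and Cauchy's
estimate gives $|a_i|\le Cr^i$. Let $\pi_j(z)=\sum_{i\le j}a_iz^{j-i}$. Then $\pi_j(T)$
is the coefficient of $z^{-j-1}$ in \eqref{eqn:woodbury}, so $\nr{\pi_j(T)}\le Cr^j$.
Moreover $|\pi_j(1)-\Delta(1)|\le Cr^j$. Hence $|\pi_j(1)|\ge|\Delta(1)|/2$ for all
$j\ge j_0$, where $j_0=j_0(m,s,r,L)$. Take $p=\pi_j/\pi_j(1)$ for $j\ge j_0$, and $p=1$
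for $j<j_0$.
\end{proof}

\end{document}
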